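# Minimax rates for a stochastic wave equation observed through its sampled energies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stationary damped stochastic wave equation is observed only through its kinetic and potential energies, $n$ times per unit of time on $[0,T]$. We consider the Dirichlet problem on a cube of dimension $d\ge2$ with noise covariance $(-\Delta)^{-s}$, $s>2+d/2$. No estimator of the damping or the stiffness improves the mean square error $1/T$ of the minimum contrast estimators by a power of $n$. If the stiffness is known and $s=r/q$ in lowest terms, the minimax risk for the damping is $T^{-1}(\log n)^{-d(3q+1)/4+o(1)}$. For irrational $s$ the gain exceeds every power of $\log n$. If only the kinetic energy is observed, the exponent is $d/4+d/s$.

## 1. Introduction

Minimum contrast estimators for linear stochastic evolution equations use very little data: they only require the norm of the solution (see [KM] for continuous and discrete time). Janák [J] constructed such estimators for
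$$
\partial_t^2u=b\Delta u-2a\,\partial_tu+Q^{1/2}\dot W\quad\text{in }D,\qquad u=0\quad\text{on }\partial D. \tag{1.1}
$$
His two families $(\hat a_T,\hat b_T)$ and $(\tilde a_T,\tilde b_T)$ are functions of the time averages of the potential energy $\|\nabla u\|^2$ and the kinetic energy $\|\partial_tu\|^2$. The estimator $\tilde a_T$ uses the kinetic energy alone. Both families converge at the rate $\sqrt T$, and the second has smaller limiting variances.

We ask how much further the error can be reduced with the same two measurements. The energies of the stationary solution are recorded at the times $i/n\in[0,T]$. Let $\mathcal R_a$ and $\mathcal R_b$ be the minimax mean square errors for one parameter when the other is known. Let $\mathcal R_a^{\rm kin}$ be the risk when only the kinetic energy is recorded.

For $D=(0,\pi)^d$, $d\ge2$, and $Q=(-\Delta)^{-s}$, $s>2+d/2$, we prove that as $n\to\infty$, uniformly in $T\ge1$,
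$$
T\mathcal R_a^{\rm kin}=(\log n)^{-d/4-d/s+o(1)},\qquad
T\mathcal R_a=(\log n)^{-d(3q+1)/4+o(1)}\quad\text{if }s=r/q\text{ in lowest terms}.
$$
For irrational $s$, the quantity $T\mathcal R_a$ decays faster than every power of $\log n$ and more slowly than every power of $n$. Thus the optimal rate depends on the denominator of the noise exponent. For $b$ we prove lower bounds only. Theorem 5.6 collects the statements.

The gain comes from iterated covariations of the energies. They reveal weighted energies whose weights are polynomials in $Q$ and $-\Delta Q$, and the arithmetic of $s$ decides how well these polynomials can single out high frequencies. For the lower bound, we imitate a change of the parameter by shifts and rotations of the noise that nearly preserve all these covariations.

Earlier work on wave equations uses linear observations: Fourier modes [LL], observation windows [J2], local measurements [TZ] or point values [TTZ]. The information bounds of [PR] also concern linear observations. Reweighting a minimum contrast estimator is an idea of Kříž [K], who observes the individual modes. We know of no earlier lower bound for sampled energies.

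Several of our tools have precedents. Estimation of second-order variations goes back to work on the volatility of volatility [H, V]. The trade-off between amplitude, drift and volatility in Lemma 3.3 appears, for a single step, in [L]. Integration by parts along adapted rotations is due to Driver [D] and Cruzeiro and Malliavin [CM]. Compensating a variation only approximately is in the spirit of [HM].

Section 2 introduces the model and treats fixed $n$. Section 3 develops a correction procedure, which is iterated in Section 4 to give the lower bounds. The estimators are constructed in Section 5, and Section 6 contains examples.

We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Constants $C,c>0$ never depend on $n$, $T$ or the value of the parameters in their ranges.

## 2. Preliminaries

We work in the diagonal case of [J]. The Laplacian is replaced by an operator $A$, and in some orthonormal basis
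$$
Ae_j=-\alpha_je_j,\quad Qe_j=\lambda_je_j,\qquad 0<\alpha_j\uparrow\infty,\quad \lambda_j>0,\quad \sum_j\lambda_j<\infty .
$$
The parameters range over nondegenerate compact subintervals of $(0,\infty)$. The stationary solution is $u=\sum_j\sqrt{\lambda_j}\,\xi_je_j$, where
$$
d\xi_j=\eta_j\,dt,\qquad d\eta_j=-(b\alpha_j\xi_j+2a\eta_j)\,dt+dW_j,\qquad t\in\mathbb R,
$$
with independent Brownian motions $W_j$. By the formulae in [J, Section 3],
$$
\mathbb E\,\xi_j(t)\xi_j(0)=\frac{e^{-at}}{4ab\alpha_j}\Big(\cos\beta_jt+\frac a{\beta_j}\sin\beta_jt\Big),\qquad \beta_j^2=b\alpha_j-a^2,\quad t\ge0. \tag{2.1}
$$
In particular, $\xi_j(t)$ and $\eta_j(t)$ are independent, with variances $1/(4ab\alpha_j)$ and $1/(4a)$. The semigroup of $(\sqrt{\alpha_j}\xi_j,\eta_j)$ decays exponentially, uniformly in $j$.

Let $n\in\mathbb N$ and $T\ge1$. The observation $O$ is the vector of the values
$$
\Big(\sum_j\alpha_j\lambda_j\xi_j(t)^2,\ \sum_j\lambda_j\eta_j(t)^2\Big),\qquad t\in n^{-1}\mathbb Z\cap[0,T].
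$$
For $\vartheta\in\{a,b\}$, with the other parameter fixed, put
$$
\mathcal R_\vartheta=\inf_{\check\vartheta}\sup_\vartheta\mathbb E(\check\vartheta(O)-\vartheta)^2.
$$
For $\mathcal R_a^{\rm kin}$, the first components of $O$ and of the related vectors below are deleted. Lower bounds for these risks remain valid when both parameters are unknown.

Put $\iota=0$ if $\vartheta=a$ and $\iota=1$ if $\vartheta=b$. The process $\zeta_j=\partial_\vartheta\xi_j$ is the stationary solution of $\ddot\zeta_j+2a\dot\zeta_j+b\alpha_j\zeta_j=-2\eta_j$, respectively $=-\alpha_j\xi_j$. Hence
$$
\sqrt{\alpha_j}\,\|\zeta_j(t)\|_2+\|\dot\zeta_j(t)\|_2\le C\alpha_j^{\iota/2}. \tag{2.2}
$$
If $\sum\lambda_j\alpha_j^{\iota/2}<\infty$, then $\partial_\vartheta O=\sum_jO^j$ in $L^2$, where $O^j$ has the entries $2\lambda_j(\alpha_j\xi_j\zeta_j,\eta_j\dot\zeta_j)(t)$.

We say that a random vector $z$ has *price* at most $P$ if
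$$
|\mathbb E\langle\nabla f(O),z\rangle|\le P\sqrt T\,\sup|f|\qquad\text{for all }f\in C_c^\infty .
$$
Prices are subadditive.

**Lemma 2.1.**

1) If $\partial_\vartheta O$ has price at most $P\ge1$ for all $\vartheta$, then the minimax risk is at least $c/(TP^2)$.

2) A finite sum $\sum c_jO^j$, $c_j\in\mathbb R$, has price at most $C(\sum\alpha_j^\iota c_j^2)^{1/2}$.

3) If $z=(z_t)$ is a function of the modes $j>5$, its price is at most $Cn^2\max_t\|z_t\|_2$.

*Proof.* 1) The laws of $O$ at $\vartheta$ and $\vartheta'$ are at total variation distance at most $P\sqrt T|\vartheta-\vartheta'|$. Apply Le Cam's two-point bound.

2) Give each mode its own parameter. By Girsanov's theorem, $\mathbb E\langle\nabla f(O),O^j\rangle=\mathbb E f(O)S_j$. Here $S_j$ is the score of the initial law plus $-2\int_0^T\eta_j\,dW_j$, respectively $-\alpha_j\int_0^T\xi_j\,dW_j$. The $S_j$ are independent and centered, with variances at most $CT\alpha_j^\iota$.

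3) Condition on the modes $j>5$. The sampled values of the first five modes form a Gaussian Markov chain $x$ whose innovations have covariance at least $cn^{-3}I$. Its precision matrix $\Gamma$ therefore has operator norm at most $Cn^3$.

Let $V$ be the vector field with components
$$
\frac{z_t^{(1)}\xi_j(t)}{2\sum_{i\le5}\alpha_i\lambda_i\xi_i(t)^2},\qquad \frac{z_t^{(2)}\eta_j(t)}{2\sum_{i\le5}\lambda_i\eta_i(t)^2},\qquad j\le5 .
$$
The derivative of $O$ along $V$ is $z$. Gaussian integration by parts gives $\mathbb E\langle\nabla f(O),z\rangle=\mathbb Ef(O)S$, where $S=\langle\Gamma x,V\rangle-\operatorname{div}V$, and
$$
\mathbb ES^2=\mathbb E\langle\Gamma V,V\rangle+\mathbb E\operatorname{Tr}\big((\nabla V)^2\big)\le Cn^3|z|^2 .
$$
We used the local integrability of $|x|^{-4}$ in $\mathbb R^5$. There are at most $2nT$ sampling times. ∎

**Theorem 2.2.** Fix $n$. In the diagonal case, $\mathcal R_a\asymp T^{-1}$. If $\sum\lambda_j\sqrt{\alpha_j}<\infty$, then also $\mathcal R_b\asymp T^{-1}$.

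*Proof.* For the lower bound, apply part 2) of Lemma 2.1 to $j\le5$ and part 3) to the remaining modes. The sample mean of the sum of the two energies has expectation $(b+1)\operatorname{Tr}Q/(4ab)$ and variance $O(1/T)$. Thus the discretized estimators $\hat a_T,\hat b_T$, truncated to the parameter intervals, attain the bound. ∎

## 3. Variations of the solution

From now on $D=(0,\pi)^d$, $d\ge2$, $A=\Delta$ and $\lambda_j=\alpha_j^{-s}$, with $s>2+d/2$. The eigenvalues are the integers $|\mathbf m|^2$, $\mathbf m\in\mathbb N^d$, and
$$
\sum_{\alpha_j\ge X}(X/\alpha_j)^\gamma\le C_\gamma X^{d/2},\qquad \gamma>d/2. \tag{3.1}
$$
We distinguish three cases.

- **(K)** Only the kinetic energy is observed. Put $r=1$ and $q=1/s$.
- **(R)** Both energies are observed and $s=r/q$ in lowest terms.
- **(I)** Both energies are observed and $s$ is irrational. Put $q=1$.

Fix a small $\varepsilon>0$. We use two large numbers $\omega$ and $K$ with $\omega^c\le K\le\omega^{4\varepsilon}$, chosen in Section 4. In Sections 3 and 4, *exponents* denoted by $C$ depend only on $d$ and $s$. Other constants may depend on $\varepsilon$.

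### 3.1. Blocks

Let $M=\lceil(\log\omega)^{3/2}\rceil$. For each eigenvalue up to $\omega^2K^{7q}$, of multiplicity $m$, select $\lfloor m/2M\rfloor$ disjoint groups of $M$ modes with this eigenvalue. We call them *blocks*.

**Lemma 3.1.** Let $\tau\le1$, $\tau\sqrt X\ge\sqrt K$ and $2X\le\omega^2K^{7q}$. At least $\tau X^{d/2}\omega^{-o(1)}$ blocks have eigenvalues in $[X,(1+\tau)X]$. These eigenvalues take at least $\tau X\omega^{-o(1)}$ distinct values.

*Proof.* Let $t=\lceil\sqrt{2M}\rceil$. There are $4(t+1)^2$ Gaussian integers of norm $65^t$; fix one. If it divides $m_1+im_2$, then $m_1^2+m_2^2$ has at least $(t+1)^2-1\ge2M$ representations as a sum of two positive squares.

Such $\mathbf m$ form a lattice whose index and cell diameter are $\omega^{o(1)}$. The shell has thickness at least $c\sqrt K$, so its positive orthant contains at least $\tau X^{d/2}\omega^{-o(1)}$ of them. An eigenvalue of multiplicity $m\ge2M$ carries at least $m/4M$ blocks. Finally, multiplicities are at most $X^{d/2-1+o(1)}$ by the divisor bound. ∎

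For the vectors $\xi,\eta\in\mathbb R^M$ of a block, put $\rho=|\xi|$, $v=\dot\rho$ and $\sigma=(|\eta|^2-v^2)^{1/2}$. Almost surely $\rho$ and $\sigma$ never vanish. Indeed, the paths are $\frac13$-Hölder with bounded marginal densities, while linearly dependent pairs have codimension $M-1>3$. Itô's formula gives
$$
dv=\Big(-b\alpha\rho-2av+\frac{\sigma^2}\rho\Big)dt+dW',\qquad
d\sigma=\Big(-2a\sigma-\frac{v\sigma}\rho+\frac{M-2}{2\sigma}\Big)dt+dW'',
$$
with independent Brownian motions. Moreover, $4ab\alpha\rho^2\sim\chi^2_M$ and $4a\sigma^2\sim\chi^2_{M-1}$.

By Lemma 2.1, choose $\Lambda\ge\omega^3$ so that $\sum_{\alpha_j>\Lambda}O^j$ has price at most $1$. No estimate below depends on $\Lambda$. A mode is *free* if $j>5$, $\alpha_j\le\Lambda$ and it belongs to no block.

Keep the pairs $(\xi_j,\eta_j)$ of the free modes. Replace each block by the *radial* pair $(\rho,v)$ and the *tangential* pair $(0,\sigma)$. This preserves both energies. We denote the resulting finite system again by $(\xi,\eta)$:
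$$
d\xi=\Pi\eta\,dt,\qquad d\eta=\eta^\circ dt+dW,\qquad \eta^\circ=-b\alpha\xi-2a\eta+\Phi(\xi,\eta).
$$
Here $\Pi$ annihilates the tangential coordinates and $\Phi$ collects the nonlinear terms above. Functions of $\alpha$, such as $\lambda=\alpha^{-s}$, act as diagonal matrices.

### 3.2. The price of a variation

A *variation* is an adapted process $y=(\psi,\phi)$ on $[-1,T]$ with $y(-1)=0$ and
$$
d\psi=\Pi\phi\,dt,\qquad d\phi=(-b\alpha\psi+g)\,dt+\Sigma\,dW .
$$
It is *skew* if $\Sigma^*=-\Sigma$. Let $O(y)$ be the vector with entries $2(\langle\alpha\lambda\xi,\psi\rangle,\langle\lambda\eta,\phi\rangle)(t)$, and put
$$
h(y)=g+2a\phi-\Phi'(\xi,\eta)y .
$$

**Lemma 3.2.** If $y$ is skew and $y,\Sigma,h(y)$ are bounded in $L^4$, then $O(y)$ has price at most $C\sup_t\|h(y)(t)\|_2$.

*Proof.* Condition on the modes outside the finite system. The conditional expectation of $f(O)$ at time $t$ is a function $U$ of $t$, the current state and the previously sampled states.

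In the original linear coordinates, $U$ is smooth in the states, with polynomially bounded derivatives. It is invariant under rotations of each block. Evaluating it at $(\rho\mathbf e_1,v\mathbf e_1+\sigma\mathbf e_2)$ gives the same smoothness in the new coordinates.

Let $U_t'$ be the derivative of $U$ when all these states move in the direction $y$. Then $U'_{-1}=0$ and $U'_T=\langle\nabla f(O),O(y)\rangle$. Differentiate the backward Kolmogorov equation and apply Itô's formula. The drift of $U'$ is
$$
\langle\nabla_\eta U,h(y)\rangle+\operatorname{Tr}(\nabla^2_\eta U\,\Sigma),
$$
and the trace vanishes because $\Sigma$ is antisymmetric. Since $dU=\langle\nabla_\eta U,dW\rangle$, we obtain
$$
\mathbb E\langle\nabla f(O),O(y)\rangle=\mathbb E\Big[f(O)\int_{-1}^T\langle h(y),dW\rangle\Big].\qquad∎
$$

### 3.3. The correction step

The *window* $X$ consists of the coordinates with $\alpha\ge X$. A variation lives there if $\psi,\phi,g$ and the rows and columns of $\Sigma$ vanish elsewhere. When working in a window, we set functions of $\alpha$ to zero outside it. Define
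$$
\|F\|_X^2=\sum_{\alpha_j\ge X}\Big(1+\frac{\alpha_j}{\omega^2}\Big)^2F(\alpha_j)^2,\qquad
|F|_X^2=\sum_{\text{blocks $i$ in the window}}F_i^2,
$$
where $F_i$ is the value of $F$ on block $i$. Note that $\|FG\|_X\le\|F\|_X\|G\|_X$. Let $L\ge\max(K,\omega^2/X)$.

**Moments.** Put $p_0=(\log\omega)^{5/4}$, so that $p_0=o(M)$. In the window, every monomial of bounded degree in $\omega\xi_j$, $\eta_j$, $1/(\omega\rho)$ and $1/\sigma$ has $L^{p_0}$ norm at most $L^C$. So does its maximum over the at most $\omega^C$ blocks. We call processes with such a bound *multipliers*.

Write $\|Y\|=\sup_t\|Y(t)\|_p$, starting with $p=p_0$. Each application of Hölder's inequality with a multiplier increases $1/p$ by $1/p_0$. There will be $O(\log\omega)$ successive applications, so $4\le p\le p_0$ throughout, and we suppress $p$.

For $\kappa\ge\omega$, a scalar process $dY=Y^\circ dt+\langle Y',dW\rangle$ and a variation $y$, put
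$$
[Y]_\kappa=\|Y\|+\frac{\|Y'\|}{\sqrt\kappa}+\frac{\|Y^\circ\|}\kappa,\qquad
[y]_\kappa=\kappa\|\psi\|+\|\phi\|+\frac{\|\Sigma\|}{\sqrt\kappa}+\frac{\|g\|}\kappa .
$$
The *errors* of $y$ are $\mu(F)=\omega\langle F\xi,\psi\rangle$ and $\nu(G)=\langle G\eta,\phi\rangle$. We measure them by
$$
N_\kappa(y;F,G)=\kappa\|\mu(F)\|+[\dot\mu(F)]_\kappa+[\nu(G)]_\kappa .
$$
We have $\dot\mu(F)=\omega\langle F\eta,\psi\rangle+\omega\langle F\xi,\phi\rangle$ and
$$
\begin{aligned}
d\dot\mu(F)&=\omega\big(\langle F\eta^\circ,\psi\rangle+2\langle F\Pi\eta,\phi\rangle+\langle F\xi,g-b\alpha\psi\rangle\big)dt+\omega\langle F\psi+\Sigma^*F\xi,dW\rangle,\\
d\nu(G)&=\big(\langle G\eta^\circ,\phi\rangle+\langle G\eta,g-b\alpha\psi\rangle+\operatorname{Tr}G\Sigma\big)dt+\langle G\phi+\Sigma^*G\eta,dW\rangle .
\end{aligned}\tag{3.2}
$$
By Minkowski's inequality, the norms of $\omega F\xi$, $F\eta$, $\alpha F\xi/\omega$, $F\eta^\circ/\omega$ and $\alpha F\eta/\omega^2$ are $\|F\|_X$ times multipliers. The operator norms of $\partial_\xi\Phi/\omega^2$ and $\partial_\eta\Phi/\omega$ are multipliers. Therefore, for a variation in the window,
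$$
N_\kappa(y;F,G)\le L^C[y]_\kappa(\|F\|_X+\|G\|_X),\qquad \|h(y)\|\le L^C\kappa[y]_\kappa. \tag{3.3}
$$

Let $\mathcal S_\kappa\Sigma$ be the variation with diffusion matrix $\Sigma$ and $g=-2\kappa\phi-\kappa^2\psi$. The convolution kernels of $\kappa\psi$ and $\phi$ are bounded by $(1+\kappa t)e^{-\kappa t}$, uniformly in $\alpha$. The Burkholder inequality gives
$$
[\mathcal S_\kappa\Sigma]_\kappa\le Cp\,\kappa^{-1/2}\|\Sigma\|. \tag{3.4}
$$

Let $\mathcal F,\mathcal G$ be finite-dimensional spaces of functions of $\alpha$. We say that $y$ has *accuracy* $(\delta,\kappa)$ on $(\mathcal F,\mathcal G)$ if
$$
N_\kappa(y;F,G)\le\delta(\|F\|_X+\|G\|_X),\qquad F\in\mathcal F,\ G\in\mathcal G .
$$
The number $L$ is *admissible* if, in addition to the condition above, $L\ge\dim\mathcal F+\dim\mathcal G$ and $\|F\|_X\le L|F|_X$ on $\mathcal F\cup\mathcal G$.

**Lemma 3.3.** Let $L$ be admissible. Let $y$ be a skew variation in the window with accuracy $(\delta,\kappa)$ on $(\mathcal F,\mathcal G)$. Suppose that
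$$
\omega\|\mu(FF')\|,\quad\|\dot\mu(FG)\|,\quad\|\nu(GG')\|\ \le\ \delta \tag{3.5}
$$
for all $F,F'\in\mathcal F$ and $G,G'\in\mathcal G$ of unit norm $\|\cdot\|_X$. Then for every $\kappa'\ge\kappa$ there is a skew variation $y'$ in the window such that

1) $y'$ has accuracy $(L^C\delta/\sqrt{\kappa'},\kappa')$ on $(\mathcal F,\mathcal G)$;

2) $\|\psi'-\psi\|\le L^C\delta/\kappa$;

3) both $[y'-y]_\omega$ and the price of $O(y'-y)$ are at most $L^C\delta(\kappa+\sqrt{\kappa'})$.

*Proof.* We first reduce the martingale parts of the errors by a rotation. On $\mathcal F\times\mathcal G$, with the Hilbert norm given by $\|\cdot\|_X$, define
$$
Z(F,G)=\omega F\xi+G\eta,\qquad Y(F,G)=\omega F\psi+G\phi,\qquad B=Y+\Sigma^*Z .
$$
By (3.2), $B(F,G)$ is the diffusion vector of $\dot\mu(F)+\nu(G)$. Hence $\|B\|\le L^C\delta\sqrt\kappa$.

Because $y$ is skew, $E:=Z^*B+B^*Z=Z^*Y+Y^*Z$. The bilinear form of $E$ is
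$$
2\omega\mu(FF')+\dot\mu(FG'+F'G)+2\nu(GG'),
$$
so (3.5) gives $\|E\|\le L^C\delta$. Furthermore,
$$
|Z(F,G)|^2\ge\sum_i\big((\omega\rho_iF_i+v_iG_i)^2+\sigma_i^2G_i^2\big).
$$
By admissibility, the norm of $Z^+=(Z^*Z)^{-1}Z^*$ is a multiplier. Put
$$
\Omega=BZ^+-(BZ^+)^*+\tfrac12(Z^+)^*(B^*Z-Z^*B)Z^+ .
$$
Then $\Omega^*=-\Omega$ and $\Omega Z=B-\frac12(Z^+)^*E$.

The variation $y_1=\mathcal S_\kappa\Omega$ satisfies $[y_1]_\kappa\le L^C\delta$. Let $\tilde\mu,\tilde\nu$ be the errors of $y+y_1$. This variation has accuracy $(L^C\delta,\kappa)$, and its operator $B$ is $\frac12(Z^+)^*E+Y_1$, where $Y_1$ is the operator $Y$ of $y_1$. Thus the diffusion vectors of its errors are bounded by $L^C\delta$, without the factor $\sqrt\kappa$.

Next we reproduce these errors on the blocks. Take bases $(F^l)$ and $(G^l)$ orthonormal for $|\cdot|_X$, and put
$$
\mu_i=\sum_lF_i^l\tilde\mu(F^l),\qquad \nu_i=\sum_lG_i^l\tilde\nu(G^l).
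$$
Let $y_2$ vanish on the free modes, and define it on block $i$ by
$$
\psi^{\rm rad}=\frac{\mu_i}{\omega\rho_i},\qquad
\phi^{\rm rad}=\frac{\dot\mu_i}{\omega\rho_i}-\frac{\omega\mu_iv_i}{(\omega\rho_i)^2},\qquad
\phi^{\rm tan}=\frac{\nu_i-v_i\phi^{\rm rad}}{\sigma_i}.
$$
This is a variation whose errors on $(\mathcal F,\mathcal G)$ are exactly $\tilde\mu,\tilde\nu$. The diffusion coefficients of $1/(\omega\rho_i)$, $v_i$ and $1/\sigma_i$ are multipliers, and so are their drifts divided by $\omega$. Itô's product rule gives
$$
[y_2]_\kappa\le L^C\delta,\qquad\|\Sigma_2\|\le L^C\delta .
$$

Finally, put $y_3=\mathcal S_{\kappa'}\Sigma_2$ and $y'=y+y_1-y_2+y_3$. The diffusion matrix of $y'$ is $\Sigma+\Omega$, so $y'$ is skew. Its errors on $(\mathcal F,\mathcal G)$ are those of $y_3$, and $[y_3]_{\kappa'}\le L^C\delta/\sqrt{\kappa'}$. The three claims follow from the bounds on $y_1,y_2,y_3$, (3.3) and Lemma 3.2. ∎

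## 4. Lower bounds

### 4.1. The initial variation

Put $x=\alpha^{-1/q}$. In case (R), let
$$
\mathcal F_k=\operatorname{span}\{x^i:r-q\le i\le k\},\qquad \mathcal G_k=\operatorname{span}\{x^{ri}:1\le i\le k/r\}.
$$
Here $\alpha\lambda=x^{r-q}$ and $\lambda=x^r$. In case (K), take the same $\mathcal G_k$ and $\mathcal F_k=\{0\}$. In case (I), both spaces consist of the polynomials in $\lambda$ and $\alpha\lambda$ of degree at most $k$ without constant term.

Accuracy $(\delta,\kappa)$ on $(\mathcal F_{2k},\mathcal G_{2k})$ implies (3.5) on $(\mathcal F_k,\mathcal G_k)$. We call the resulting application of Lemma 3.3 a *halving step*.

**Lemma 4.1.** Let $k\le K^2$. Suppose that every $H\in\mathcal F_k+\alpha^{-1}\mathcal F_k+\mathcal G_k$ satisfies
$$
|H(\alpha)|\le K^C\omega^{-d/2}\,|H|_{\omega^2}\,(\omega^2/\alpha)^{s-1},\qquad\alpha\ge\omega^2. \tag{4.1}
$$
For each fixed $J$ there is a skew variation $y$ in the window $\omega^2$ such that

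1) $y$ has accuracy $(\omega^{2-J/3},\omega)$ on $(\mathcal F_{k/2^J},\mathcal G_{k/2^J})$;

2) $\partial_\vartheta O-O(y)$ has price at most $K^C\omega^{d/2+\iota}$;

3) $N_\omega(y;F,G)\le\omega^C$ whenever $|F|,|G|\le\alpha^{1-s}$ in the window.

*Proof.* Let $S$ be the set of free modes in the window. Let $H$ be the orthogonal projection in $\ell^2(S)$ of the constant $1$ onto $\alpha^{-1}\mathcal F_k+\mathcal G_k$. Each eigenvalue has at least as many free modes as blocks. By (3.1) and (4.1),
$$
|H|_{\omega^2}^2\le\sum_SH^2=\sum_SH\le K^C\omega^{d/2}|H|_{\omega^2}.
$$
Hence $|H(\alpha)|\le K^C(\omega^2/\alpha)^{s-1}$. Put $c_j=1-H(\alpha_j)$ on $S$ and $c_j=0$ elsewhere. Then
$$
\sum_jc_j\frac{F(\alpha_j)}{\alpha_j}=\sum_jc_jG(\alpha_j)=0,\qquad F\in\mathcal F_k,\ G\in\mathcal G_k. \tag{4.2}
$$

Choose a smooth $\chi$ that vanishes near $-1$ and equals $1$ on $[0,\infty)$. Define $y^0$ by $\psi_j^0=c_j\chi\zeta_j$. Its diffusion matrix is zero, and
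$$
\partial_\vartheta O-O(y^0)=\sum_{\alpha_j\le\Lambda}(1-c_j)O^j+\sum_{\alpha_j>\Lambda}O^j .
$$
By Lemma 2.1 and (3.1), $y^0$ satisfies 2). It satisfies 3) by (2.2) and the triangle inequality, because $\sum\alpha_j^{2-s}<\infty$.

The numbers $\alpha_j\mathbb E\xi_j\zeta_j$ and $\mathbb E\eta_j\dot\zeta_j$ do not depend on $j$. Neither does $\mathbb E\eta_j\zeta_j$, since stationarity gives
$$
2a\,\mathbb E\eta_j\zeta_j=\mathbb E\eta_j\dot\zeta_j-b\alpha_j\mathbb E\xi_j\zeta_j .
$$
By (4.2), the errors of $y^0$ are centered at all times, and so are their drifts. They are sums of independent quadratic polynomials in Gaussian variables, so their $L^p$ norms are at most $p$ times their standard deviations. The diffusion vectors are bounded by Minkowski's inequality. Using (2.2), we find that $y^0$ has accuracy $(K^C\omega^\iota,\omega)$ on $(\mathcal F_k,\mathcal G_k)$.

By (4.1), $L=K^C$ is admissible. Make $J$ halving steps with $\kappa=\kappa'=\omega$. For small $\varepsilon$, each multiplies $\delta$ by $K^C\omega^{-1/2}\le\omega^{-1/3}$. Their total price is at most $K^C\omega^{1+\iota}$, which preserves 2) because $d\ge2$. Property 3) is preserved by (3.3). ∎

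### 4.2. Polynomial estimates

We use the inequalities of Bernstein and Markov [BE]. In the supremum norm, differentiation has norm at most $k$ on trigonometric polynomials of degree $k$, and at most $2k^2$ on algebraic polynomials of degree $k$ on $[0,1]$. In particular, if $z^iP(z)$ has degree at most $k$, then
$$
\sup_{[0,1]}|P|\le C_ik^{2i}\sup_{[0,1]}|z^iP|. \tag{4.3}
$$

**Lemma 4.2.** Let $F$ be a polynomial in $x$ of degree at most $k$, where $k\ge1$. Let $kK^{14}\le X\le\omega^2$. Then
$$
\sup_{\alpha\ge X}|F|\le\omega^{C(1+kK^{-3})}|F|_X .
$$
If $X=\omega^2$ and $k\le2K^2$, the factor can be replaced by $K^4\omega^{-d/2}$.

*Proof.* Substitute $x=X^{-1/q}\sin^2\theta$. Then $F$ is a trigonometric polynomial of degree at most $2k$. Normalize its maximum modulus to $1$, attained at $\theta_0\in[0,\pi/2]$.

Put $\ell=K^{-3}$. Choose an interval of length $\ell/2$ inside $[\ell/2,\pi/2-\ell/2]$, all of whose points are within $\ell$ of $\theta_0$. Its image contains some $[X',(1+c\ell^2)X']$ with $X\le X'\le CXK^{6q}$. By Lemma 3.1, it contains at least $K^{-7}X^{d/2}$ blocks and at least $K^{-7}X$ distinct block eigenvalues. These eigenvalues are integers, so their angles are $\omega^{-C}$-separated.

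Interpolate $F$ by an algebraic polynomial in $\theta$ at $m=\lceil12k\ell\rceil$ of these angles. By Bernstein's inequality, the remainder at $\theta_0$ is at most $(2k\ell)^m/m!\le1/2$. Lagrange's formula gives $1/2\le\omega^{Cm}|F|_X$.

If $k\le2K^2$, then $|F|\ge1/2$ on the whole interval. This gives the second claim. ∎

**Lemma 4.3.** Fix $R>1$. Let $P$ have degree at most $k$, with $|P|\le1$ on $[0,R]$. On $[0,1]$, it is within $Ce^{-ck}$ of a polynomial of degree at most $(1+\varepsilon)k/\sqrt R$.

*Proof.* Put $\varphi(\theta)=\arcsin(R^{-1/2}\sin\theta)$. On the real line $|\varphi'|\le R^{-1/2}$, so $|\varphi'|\le(1+\varepsilon/2)R^{-1/2}$ in a strip. The function $P(R\sin^2\varphi)$ is a trigonometric polynomial in $\varphi$ of degree at most $2k$, bounded by $1$ on the real line. In the strip, therefore,
$$
|P(\sin^2\theta)|\le\exp\big(2k(1+\varepsilon/2)R^{-1/2}|\operatorname{Im}\theta|\big).
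$$
Shift the contour in the Fourier coefficients of $P(\sin^2\theta)$, and discard the terms $\cos2i\theta$ with $i>(1+\varepsilon)k/\sqrt R$. ∎

### 4.3. The iteration

**Theorem 4.4.** As $n\to\infty$, uniformly in $T\ge1$:

1) $T\mathcal R_a^{\rm kin}\ge(\log n)^{-d/4-d/s-o(1)}$;

2) in case (R), $T\mathcal R_\vartheta\ge(\log n)^{-(d+2\iota)(3q+1)/4-o(1)}$;

3) in case (I), $T\mathcal R_\vartheta\ge n^{-o(1)}$.

*Proof.* It suffices to improve the variation of Lemma 4.1, at bounded additional price, until $\delta\le n^{-2}$ on spaces containing the observed weights. Then $O(y)$ has bounded price by Lemma 2.1, and the risk is at least
$$
T^{-1}K^{-C}\omega^{-d-2\iota}. \tag{4.4}
$$

*Case (I).* Take $\omega=n^\varepsilon$ and $K=\omega^\varepsilon$. Fix $J$ with $\omega^{2-J/3}\le n^{-2}$ and put $k=2^J$. The functions in (4.1) have the form $\sum c_\gamma(\omega^2/\alpha)^\gamma$, with $\gamma\ge s-1$ in a fixed finite set. By compactness, such a function has modulus at least $c\max|c_\gamma|$ on a subinterval of $[\omega^2,2\omega^2]$ of length $c\omega^2$. Lemma 3.1 gives (4.1). Now use Lemma 4.1 and (4.4), and let $\varepsilon\to0$.

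*Parameters in cases (K) and (R).* Put $\beta=4$ in case (K) and $\beta=3$ in case (R). Choose
$$
K=(\log n)^\varepsilon,\qquad4^{l_*}\asymp(\log n)^{1/2+2\varepsilon},\qquad R=4^\beta(1+\varepsilon)^6,
$$
$$
k_l=4^lK,\qquad X_l=4^{l_*}K^{16}R^{q(l_*-l)}\quad(0\le l\le l_*),\qquad\omega^2=X_0 .
$$
Then
$$
\omega^2=(\log n)^{(1+\beta q)/2+O(\varepsilon)}. \tag{4.5}
$$
For a large constant $m_0$, define
$$
\delta_0=\omega^{-m_0},\qquad\delta_{i+1}=\delta_i^{2-3\varepsilon},\qquad\kappa_i=\delta_i^{-1+\varepsilon}.
$$

By Lemma 4.2 and (4.3), $L_l=\omega^{C(1+4^lK^{-2})}$ is admissible for degrees up to $9k_l$ in all these windows. For small $\varepsilon$ and $l\le l_*$,
$$
(2-3\varepsilon)^{2l}\ge4^{l(1-3\varepsilon)}\ge\max(1,4^lK^{-2}).
$$
We can therefore choose $m_0$ so that every factor $L_l^C$ below is at most $\delta_{2l}^{-\varepsilon/2}$. Note also that
$$
\delta_i\kappa_{i+1}^{-1/2}\le\delta_i^{\varepsilon/2}\delta_{i+1},\qquad
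\delta_i(\kappa_i+\sqrt{\kappa_{i+1}})\le2\delta_i^\varepsilon .
$$
Thus, for $i\ge2l$, Lemma 3.3 turns accuracy $(L_l^C\delta_i,\kappa_i)$ into $(\delta_{i+1},\kappa_{i+1})$ at price at most $2\delta_i^{\varepsilon/2}$. These prices have a bounded sum. The same bound holds for $[y'-y]_\omega$, so property 3) of Lemma 4.1 persists.

*Induction.* We claim that for each $l\le l_*$ we can reach accuracy $(\delta_{2l},\kappa_{2l})$ on $(\mathcal F_{k_l},\mathcal G_{\varepsilon k_l})$ in the window $X_l$.

Condition (4.1) holds with $k=K^2$ by Lemma 4.2 and (4.3). Since $N_\kappa\le\kappa N_\omega$, Lemma 4.1 with $J\ge6m_0+6$ proves the claim for $l=0$.

Assume it for some $l<l_*$ and write $k=k_l$. We first enlarge the window. Let $F\in\mathcal F_{8(1+\varepsilon)k}$ satisfy $\sup_{\alpha\ge X_{l+1}}|F|=1$. Factor out $x^{r-q}$ and apply (4.3) and Lemma 4.3. In the old window this gives
$$
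F=F_1+F_2,\qquad F_1\in\mathcal F_k,\qquad\|F_1\|_{X_l}\le\omega^C,\qquad|F_2|\le\omega^Ce^{-ck}\alpha^{1-s}.
$$
In the same way, $\mathcal G_{16\varepsilon k}$ is approximated by $\mathcal G_{\varepsilon k}$. Here we use the variable $x^r$ and the inequality $R^{r/2}\ge16(1+\varepsilon)^3$.

By property 3), the remainders contribute at most $\kappa_{2l}\omega^Ce^{-ck}$ to $N_{\kappa_{2l}}$. This is smaller than $\delta_{2l}$, because $\log(1/\delta_{2l})\le m_04^l\log\omega=o(k)$. By Lemma 4.2, $y$ therefore has accuracy $(L_l^C\delta_{2l},\kappa_{2l})$ on
$$
(\mathcal F_{8(1+\varepsilon)k},\mathcal G_{16\varepsilon k})\quad\text{in the window }X_{l+1}.
$$

Apply Lemma 3.3 to $(\mathcal F_{4(1+\varepsilon)k},\mathcal G_{8\varepsilon k})$. The new variation has accuracy $(\delta_{2l+1},\kappa_{2l+1})$ there. By part 2) of that lemma, its position error satisfies
$$
\omega\|\mu(F)\|\le L_l^C\frac{\delta_{2l}}{\kappa_{2l}}\|F\|_{X_{l+1}}\le\delta_{2l+1}\|F\|_{X_{l+1}}
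$$
on the *whole* space $\mathcal F_{8(1+\varepsilon)k}$. Also $\mathcal F_{4k}\mathcal G_{4\varepsilon k}\subset\mathcal F_{4(1+\varepsilon)k}$. Hence (3.5) holds on $(\mathcal F_{4k},\mathcal G_{4\varepsilon k})$ with $\delta=\delta_{2l+1}$. A second application of Lemma 3.3 proves the claim for $l+1$.

*Conclusion.* Make $2l_*$ further halving steps in the last window. They end on $(\mathcal F_{\varepsilon K},\mathcal G_{\varepsilon K})$, with
$$
\log(1/\delta_{4l_*})\ge4^{2l_*(1-3\varepsilon)}\ge2\log n,
$$
since $(1+4\varepsilon)(1-3\varepsilon)>1$. Combine (4.4) and (4.5), and let $\varepsilon\to0$. ∎

## 5. Parameter estimation

### 5.1. Iterated covariations

Define the weighted energies
$$
\mathsf P(F)=\tfrac12\sum_jF(\alpha_j)\xi_j^2,\qquad
\mathsf M(F)=\sum_jF(\alpha_j)\xi_j\eta_j,\qquad
\mathsf V(F)=\tfrac12\sum_jF(\alpha_j)\eta_j^2 .
$$
We observe $\mathsf P(\alpha\lambda)$ and $\mathsf V(\lambda)$. A process $Y$ of one of these types has *size* $B\ge2$ if $|F(\alpha_j)|\le B\alpha_j^{1-s}$ for all $j$. Its *order* $\varrho$ is $2$ for $\mathsf P$ and $1$ otherwise.

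The derivative $Y^{(\varrho-1)}$ is an Itô process. Its diffusion vector $\theta$ is $F\xi$ for $\mathsf P$ and $\mathsf M$, and $F\eta$ for $\mathsf V$. Its drift and $\theta$ are bounded in $L^p$ by $(pB)^C$. The same constant bounds the $\frac12$-Hölder norms of $Y$ and $\theta$ in $L^p$. Furthermore,
$$
\langle F\xi,G\xi\rangle=2\mathsf P(FG),\qquad
\langle F\xi,G\eta\rangle=\mathsf M(FG),\qquad
\langle F\eta,G\eta\rangle=2\mathsf V(FG). \tag{5.1}
$$

Write $\mathbb E_t$ for conditional expectation given the entire system up to time $t$. Let $\delta\in n^{-1}\mathbb N$ and $H\ge1$. We call $Y$ *$(\delta,H)$-visible in $L^p$* if some polynomial $Z$ in the observations on $[0,\delta]$, not depending on the parameters, satisfies
$$
\|Z\|_p\le H,\qquad
\|\mathbb E_0Z-Y(0)\|_p\le H\sqrt\delta,\qquad
\Big\|\mathbb E_0\Big[Z\int_0^\delta\langle w,dW\rangle\Big]\Big\|_p\le H\sqrt\delta. \tag{5.2}
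$$
The last bound is required for every $w$ known at time $0$ with $\int|w|^2\le1$. An $L^p$ approximation of $Y(0)$ with error $O(\sqrt\delta)$ satisfies all three conditions. In particular, the observed processes are visible at scale $1/n$.

**Lemma 5.1.** Let $p\ge8$. Let $Y_1,Y_2$ have size $B$ and be $(\delta,H)$-visible in $L^p$. Let $h\in2\delta\mathbb N$ be small.

1) If $H^2\delta\le h^2$, a polynomial in the observations on $[0,3h]$ approximates $Y_1(0)$ within $(pB)^C\sqrt h$ in $L^p$.

2) If $H^2\delta\le h^{2\max(\varrho_1,\varrho_2)}$, then $\langle\theta_1,\theta_2\rangle$ is $(3h,(pB)^C)$-visible in $L^{p/4}$.

*Proof.* Put $N=3h/\delta\ge1/h$ and $t_i=i\delta$. Let $Z_{l,i}$ be the statistic for $Y_l$ shifted to $[t_i,t_{i+1}]$. The symbol $O(\cdot)$ here includes factors $(pB)^C$. It refers to $L^p$ for linear expressions and to $L^{p/2}$ or $L^{p/4}$ for products.

1) Average the $Z_{1,i}$ over $i<N$. The martingale part is $O(H/\sqrt N)$ by Burkholder's inequality. The conditional bias is $O(H\sqrt\delta)$, and $Y_1(t_i)-Y_1(0)=O(\sqrt h)$.

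2) Let $\nabla_h$ be the forward difference with time step $h$. Define
$$
J_l=h^{1/2-\varrho_l}\operatorname*{average}_{0\le t_i<h,\ i\equiv l\ (\mathrm{mod}\ 2)}\nabla_h^{\varrho_l}Z_{l,i}
=\sum_{i<N}c_{l,i}Z_{l,i}.
$$
Then $H|c_{l,i}|\le CN^{-1/2}$ and $c_{1,i}c_{2,i}=0$. The same weights give
$$
\sum_ic_{l,i}Y_l(t_i)=h^{-1/2}\int_0^{3h}\pi_l\,dY_l^{(\varrho_l-1)},
$$
where $\pi_l$ is an average of shifted indicator or hat functions. We have $0\le\pi_l\le1$, and $\pi_l\ge1/5$ on $[h,5h/4]$. Thus $c_*=h^{-1}\int\pi_1\pi_2\ge c$.

Discard the drift and the conditional biases, and freeze $\theta_l$ at time $0$. This gives $J_l=S_l+O(\sqrt h)$, where $S_l=\sum_id_{l,i}$ and
$$
d_{l,i}=h^{-1/2}\int_{t_i}^{t_{i+1}}\pi_l\langle\theta_l(0),dW\rangle+c_{l,i}(Z_{l,i}-\mathbb E_{t_i}Z_{l,i}).
$$
These are martingale differences of size $O(N^{-1/2})$. For a test integrand $w$, put $d_{3,i}=\int_{t_i}^{t_{i+1}}\langle w,dW\rangle$ and $S_3=\sum_id_{3,i}$.

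Consider $\mathbb E_{t_i}[d_{l,i}d_{l',i}]$ for $l\ne l'$. The covariance of the two Wiener integrals is known at time $0$. No product of two $Z$-terms occurs. By the last condition in (5.2), the mixed terms are $O(N^{-1/2}\sqrt\delta)=O(\sqrt h/N)$. Summing gives
$$
\mathbb E_0[S_1S_2]=c_*\langle\theta_1(0),\theta_2(0)\rangle+O(\sqrt h).
$$
Next,
$$
\mathbb E_0[S_1S_2S_3]=\sum_i\mathbb E_0[d_{1,i}d_{2,i}d_{3,i}]
+\sum_{\rm cyclic}\sum_i\mathbb E_0\Big[\Big(\sum_{i'<i}d_{1,i'}\Big)\mathbb E_{t_i}[d_{2,i}d_{3,i}]\Big].
$$
The first sum is $O(N^{-1/2})$ by Cauchy–Schwarz, since $\sum_i\mathbb E_0d_{3,i}^2\le1$. In the second sum, the covariances known at time $0$ contribute nothing, and the rest is $O(\sqrt h)$. Hence $J_1J_2/c_*$ satisfies (5.2). ∎

A *round of order $\varrho$* applies part 2) to pairs of processes of order at most $\varrho$, with the smallest permitted $h$. Processes already visible are retained by part 1).

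We shall make $O(\log\log n)$ rounds. All sizes, moment orders and constants $H$ will be at most $(\log n)^C$. After $J$ rounds of order $\varrho$, the scale $\delta$ becomes $\delta'$, where
$$
\log(1/\delta')\ge(2\varrho)^{-J}\log(1/\delta)-C\log\log n. \tag{5.3}
$$

**Lemma 5.2.** Fix $l_0$. Let $m\le\sqrt{\log n}$ and $p\le(\log n)^C$. The values at time $0$ of
$$
\mathsf V(\lambda^i),\qquad\mathsf P((\alpha\lambda)^l\lambda^i),\qquad1\le i\le m,\quad2\le l\le l_0,
$$
are approximated within $n^{-c/m}$ in $L^p$ by polynomials in the observations on $[0,n^{-c/m}]$. For $\mathsf V(\lambda^i)$, the kinetic energy suffices.

*Proof.* By (5.1), a bounded number of rounds makes $\mathsf P((\alpha\lambda)^l)$ and $\mathsf M((\alpha\lambda)^l\lambda)$ visible for $1\le l\le l_0$. Then $\lceil\log_2m\rceil$ rounds of order $1$ give $\mathsf V(\lambda^i)$ and $\mathsf M((\alpha\lambda)^l\lambda^i)$ for $i\le m$. Pair the latter once with $\mathsf P(\alpha\lambda)$. Finish with Lemma 5.1 1) and (5.3). ∎

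### 5.2. The estimators

**Lemma 5.3.** Let $0\le U\le C$ and $I=\sum_jU(\alpha_j)\in[1,\infty)$. Let $Y=\mathsf V(U)$ or $Y=b\,\mathsf P(\alpha U)$. Suppose that a polynomial $Z$ in the observations on $[0,1/2]$ satisfies
$$
\sup_a\|Z-Y(0)\|_2\le\exp(-(\log n)^c).
$$
Assume that its degree, and the logarithm of the sum of the moduli of its coefficients, are at most $(\log n)^C$. Then, for large $n$, some estimator of $a$ has risk at most $C/(TI)$ for all $T\ge1$.

*Proof.* The variable $8Y(0)/I$ has mean $1/a$ and variance at most $C/I$. In place of $Z$ use $8Z/I$, which therefore also has variance at most $C/I$. Let $\bar Z$ be the average of its first $\lfloor T\rfloor$ integer translates.

For jointly Gaussian families, maximal correlation equals maximal linear correlation [KR]. Uniform exponential stability thus gives $\operatorname{Var}\bar Z\le C/(TI)$.

It remains to remove the bias. The function $g(a)=\mathbb E_a\bar Z$ does not depend on $T$. By (2.1), the covariances of $(\sqrt{\alpha_j}\xi_j,\eta_j)$ at lags up to $1$ are holomorphic in $a$ and uniformly bounded on a fixed complex neighbourhood of the parameter interval. By Wick's formula, $g$ is holomorphic there and bounded by $\exp((\log n)^C)$.

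Its Chebyshev expansion approximates $g(a)-1/a$ within $1/n$ in $C^1$ by a polynomial of degree $(\log n)^{C'}$. On the real interval, $|g(a)-1/a|\le8\exp(-(\log n)^c)$. Markov's inequality gives $g'(a)=-a^{-2}+o(1)$. Project $\bar Z$ onto the range of $g$ and apply the uniformly Lipschitz function $g^{-1}$. ∎

A round at most doubles the degree of a statistic. It at most squares the coefficient sum and multiplies it by $n^C$. All polynomials constructed below therefore satisfy the degree and coefficient conditions of Lemma 5.3.

**Theorem 5.4.** As $n\to\infty$, uniformly in $T\ge1$, we have $T\mathcal R_a^{\rm kin}\le(\log n)^{-d/4-d/s+o(1)}$. In case (R), $T\mathcal R_a\le(\log n)^{-d(3q+1)/4+o(1)}$.

*Proof.* In case (K), put $\mathsf Y=\mathsf V$, $\varrho=1$ and $i_0=1$. In case (R), put $\mathsf Y=\mathsf P$, $\varrho=2$ and $i_0=r(r+2)$. Since $r-q$ and $r$ are coprime in that case, every integer at least $i_0$ has the form $l(r-q)+ir$ with $2\le l\le r+1$ and $i\ge1$. Let
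$$
X=\lfloor(\log n)^{1/2-2\varepsilon}\rfloor,\qquad m=\lfloor(\log n)^{1/2-\varepsilon}\rfloor .
$$
Lemma 5.2 approximates $\mathsf Y(x^i)$ for $i_0\le i\le2m$ within $n^{-c/m}$.

*Removing the low modes.* Put $z=(X/\alpha)^{1/q}$. Let $\mathcal Q_k$ be the set of functions $1_{\alpha>X}\,z^{i_0}P(z)$ with $\deg P\le k$ and $|P|\le1$ on $[0,1]$. With $x_i=i^{-1/q}$, define
$$
E_i(x)=\Big(\frac x{x_i}\Big)^m\prod_{1\le l\le2X,\ l\ne i}\frac{x-x_l}{x_i-x_l},\qquad1\le i\le X .
$$
On integers $\alpha\le2X$, this is the indicator of $\alpha=i$. For $\alpha>2X$, its modulus is at most $X^{CX}(X/\alpha)^{m/q}$.

Let $F=z^{i_0}P(z)$ with $1_{\alpha>X}F\in\mathcal Q_X$. On the spectrum, the polynomial $F-\sum_{i\le X}F(x_i)E_i$ differs from $1_{\alpha>X}F$ by at most $e^{-cm}\alpha^{1-s}$. Its coefficients are at most $\exp(Cm\log\log n)$, and $m\log\log n=o(m^{-1}\log n)$.

Hence $\mathsf Y(1_{\alpha>X}F)$ is approximated within $e^{-cm}$. All processes in $\mathsf Y(\mathcal Q_X)$ are thus visible at a scale $\delta\asymp e^{-X}$.

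*Doubling the degree.* The processes in $\mathsf Y(\mathcal Q_k)$ have size $X^{s-1}$. If $\deg P\le2k$ and $|P|\le1$, write
$$
z^{i_0}P=z^{i_0}P_0+z^{2i_0}P_1,\qquad\deg P_0<i_0 .
$$
By Markov's inequality, $|P_0|,|P_1|\le k^C$ on $[0,1]$. Expand $P_1$ in the Chebyshev polynomials $T_i$ of $[0,1]$ and use
$$
T_{2i}=2T_i^2-T_0^2,\qquad T_{2i+1}=2T_iT_{i+1}-T_1T_0 .
$$
Every element of $\mathcal Q_{2k}$ is then a combination of elements of $\mathcal Q_k$ and products of two such elements, with coefficient sum at most $k^C$. By (5.1), one round of order $\varrho$ doubles $k$.

Make $J$ rounds, where $(2\varrho)^J\asymp X^{1-\varepsilon}$. By (5.3) and Lemma 5.1 1), all of $\mathsf Y(\mathcal Q_k)$ is approximated within $\exp(-cX^\varepsilon)$, with
$$
k\asymp X^{1+(1-\varepsilon)/\varrho}.
$$

*Choosing the weight.* Fix an integer $i_1\ge i_0+q$. Put $k'=\lfloor k/i_1\rfloor$ and $X_*=X(k')^{2q}$, and define
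$$
P(\sin^2\theta)=\Big(\frac{\sin k'\theta}{k'\sin\theta}\Big)^{2i_1},\qquad
U=1_{\alpha>X}\Big(\frac{X_*}\alpha\Big)^{i_0/q+\varrho-1}P(z).
$$
We have $0\le P(z)\le\min\{1,(\alpha/X_*)^{i_1/q}\}$, and $P(z)\ge c$ for $\alpha\ge X_*$. Hence $0\le U\le1$ and $\sum_jU(\alpha_j)\ge cX_*^{d/2}$.

The function $\alpha^{\varrho-1}U$ is an element of $\mathcal Q_k$ multiplied by at most $(\log n)^C$. Lemma 5.3 bounds the risk by $CT^{-1}X_*^{-d/2}$. Finally,
$$
X_*=(\log n)^{\frac12(1+2q+2q/\varrho)-O(\varepsilon)},
$$
which gives both exponents. ∎

**Theorem 5.5.** If $s$ is irrational, then $\sup_{T\ge1}T\mathcal R_a=o((\log n)^{-\gamma})$ for every $\gamma>0$.

*Proof.* Fix $l_0$ and let $m=\lfloor(\log n)^{1/3}\rfloor$. Since $s$ is irrational, the numbers
$$
l(s-1)+is+1,\qquad2\le l\le l_0,\quad1\le i\le m,
$$
are separated by a constant independent of $m$. Let $f$ be the density of a sum of independent exponential variables with these rates, and put $U(\alpha)=f(\log\alpha)$.

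By partial fractions, $\alpha U$ is a combination of the functions $(\alpha\lambda)^l\lambda^i$ with coefficients at most $m^{Cm}$. Lemma 5.2 approximates $\mathsf P(\alpha U)$ within $\exp(-c(\log n)^{2/3})$.

The density $f$ has bounded variance and mean at least $\frac{l_0-1}s\log m-C$. It is bounded and Lipschitz uniformly in $m$, because this holds for the convolution of two fixed exponential densities. By Chebyshev's inequality, $f\ge c$ on an interval of length $c$ within bounded distance of its mean. Consequently,
$$
\sum_jU(\alpha_j)\ge c\,m^{d(l_0-1)/(2s)} .
$$
Apply Lemma 5.3 and take $l_0$ large. ∎

### 5.3. Summary

**Theorem 5.6.** Consider the stationary solution of (1.1) on $(0,\pi)^d$, $d\ge2$, with $Q=(-\Delta)^{-s}$ and $s>2+d/2$. Let the risks be those of Section 2, where the other parameter is known. As $n\to\infty$, the following hold uniformly in $T\ge1$.

1) $\mathcal R_a^{\rm kin}=T^{-1}(\log n)^{-d/4-d/s+o(1)}$.

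2) If $s=r/q$ in lowest terms, then
$$
\mathcal R_a=T^{-1}(\log n)^{-d(3q+1)/4+o(1)},\qquad
\mathcal R_b\ge T^{-1}(\log n)^{-(d+2)(3q+1)/4-o(1)} .
$$

3) If $s$ is irrational, then $\mathcal R_a,\mathcal R_b\ge T^{-1}n^{-o(1)}$, while $T\mathcal R_a=o((\log n)^{-\gamma})$ for every $\gamma>0$.

*Proof.* Combine Theorems 4.4, 5.4 and 5.5. ∎

**Remark 5.7.** The proof uses the integrality and the multiplicities of the eigenvalues of the cube. We do not claim these exponents for other domains or for $d=1$. The exact rates for $b$, and for $a$ in case (I), are not determined here.

## 6. Examples

**Example 6.1.** For the square membrane, $d=2$. The table gives the exponent $\gamma$ in the minimax risk $T^{-1}(\log n)^{-\gamma+o(1)}$ for the damping, with $b$ known. The entry $\infty$ refers to part 3) of Theorem 5.6.

| $s$ | $4$ | $4.1$ | $3\sqrt2$ | $4.5$ | $5$ |
|---|---|---|---|---|---|
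| kinetic energy | $1$ | $81/82$ | $\frac12+\frac{\sqrt2}3$ | $17/18$ | $9/10$ |
| both energies | $2$ | $31/2$ | $\infty$ | $7/2$ | $2$ |

For comparison, $\sqrt T(\tilde a_T-a)$ has the positive limiting variance $a\operatorname{Tr}Q^2/(\operatorname{Tr}Q)^2$ even under continuous observation [J].

**Example 6.2.** Consider the wave and plate equations of [J] on any smooth bounded domain, with diagonal noise and stationary initial law. At each fixed sampling frequency, Theorem 2.2 shows that the rate $\sqrt T$ is optimal for $a$. It is also optimal for $b$ when $\sum\lambda_j\sqrt{\alpha_j}<\infty$.
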